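# Statistics, subsets, symmetry: Label-free causal discovery from the exact covariance needs order Θ(d)

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network can predict a causal graph from two kinds of summaries: global statistics, such as the inverse covariance, and classical estimates on small subsets of variables. Wu et al. (2025) showed that subsets of size $d+2$ suffice at maximum degree $d$, by an argument that discards the global statistic. For faithful Gaussian data, that statistic determines the equivalence class on its own, so one might hope that it makes constant-size subsets sufficient. We show that it does not, for aggregators that receive population inputs and use no variable labels. Such an aggregator must reason over tuples of $\Omega(d)$ variables in the worst case, whatever its depth, width and precision. Below this order, it can confuse a sparse graph with a complete one, and it can orient an arbitrarily long, identifiable path no better than chance. Conversely, tuples of size $\lceil d/2\rceil+2$ suffice for $d\ge3$. The lower bounds use no complexity assumptions. They do not cover models that give every variable a positional embedding.

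## 1 Introduction

The SEA framework of Wu et al. (2025) runs a classical discovery algorithm on small subsets of variables, computes one statistic over all variables, and trains an axial attention network to merge the results. Its guarantee (their Theorem 3.1) is that the network can simulate a merging rule that reads every subset of at most $d+2$ variables. Their experiments use subsets of five variables and rely heavily on the global statistic.

This raises the question of how much the global statistic can reduce the subset size. Counting information cannot answer it, because a faithful Gaussian covariance matrix encodes every conditional independence. Any obstruction must come from how the aggregator processes that matrix.

We study the obstruction caused by symmetry. An aggregator of *order $k$* keeps a feature for each $k$-tuple of variables, attends along the axes of this tensor, and never sees a variable's name. The merging rule of Wu et al. is of this kind. So is their network on the inputs of their theorem, once its positional embeddings are removed. For $d\ge3$, let $k^*(d)$ be the least order that recovers the equivalence class of every faithful Gaussian model of maximum degree at most $d$. We prove that

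$$d/C<k^*(d)\le\lceil d/2\rceil+2$$

for an absolute constant $C$. Exact global statistics therefore improve $d+2$ by a constant factor and no more, unless the aggregator breaks the symmetry between variables. Our constant $C$ is very large, so we also give an explicit 51-variable example that defeats order 3.

## 2 Background and related work

### 2.1 Causal structure learning

Let $\Sigma$ be a positive definite covariance matrix on a set $V$ of $N$ variables. We call $\Sigma$ **faithful** to a DAG $G$ if the conditional independences of $\mathcal N(0,\Sigma)$ are exactly the d-separations of $G$. For Gaussians, it suffices to check pairs of variables. The **CPDAG** represents the equivalence class of $G$. It is obtained from the skeleton and v-structures by three orientation rules, each involving at most four nodes (Meek, 1995).

**Earlier limits** mostly restrict the available information. Wienöbst and Liśkiewicz (2020) and Kocaoglu (2023) describe what low-order independences identify. Franquesa Monés et al. (2026) bound the number of independence tests from below. Those bounds do not apply to a learner that holds $\Sigma$. Roy and Karmakar (2026) prove an architectural bound, on the depth that linear attention needs to execute one particular solver. Ours concerns the discovery task itself, at any depth.

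### 2.2 Equivariant networks

Networks on tuples are limited by the **Weisfeiler–Leman hierarchy** (Morris et al., 2019; Maron et al., 2019). Cai et al. (1992) showed that graph isomorphism requires linear order in this hierarchy. We know of no earlier bound of this kind for causal discovery.

Our combinatorial ingredients come from that literature. They are parity systems that are locally consistent (Atserias et al., 2009; Atserias and Dawar, 2019) and rigid (Gurevich and Shelah, 1996; Dawar and Khan, 2019), the expansion argument of Ben-Sasson and Wigderson (2001), and the consistency graph of Feige et al. (1996). We turn these into indistinguishable covariance matrices that are *exactly faithful* to very different DAGs. The upper bound combines recursive variable removal (Mokhtarian et al., 2021) with an individualization argument in the spirit of Pikhurko et al. (2006).

## 3 Methods

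### 3.1 Model class

For a tuple $\bar u\in V^k$, let $\bar u[a\leftarrow w]$ denote the tuple with entry $a$ replaced by $w$.

**Definition 3.1 (Order-$k$ aggregator).** Let $k\ge2$. The initial feature $h^0(\bar u)$ is a function of the submatrix $\Sigma[\bar u]$ and of which entries of $\bar u$ coincide. Each layer computes

$$h^{\ell+1}(\bar u)=\phi_\ell\big(h^\ell(\bar u),M_1,\dots,M_k\big),$$

where $M_a$ is the multiset of the features $h^\ell(\bar u[a\leftarrow w])$ over $w\in V$. The output for $(i,j)$ is a function of the final feature of $(i,j,\dots,j)$. The depth, feature spaces and maps are arbitrary and may depend on $N$.

The initial features can include every exact marginal estimate on at most $k$ variables, since these are functions of $\Sigma[\bar u]$.

### 3.2 Indistinguishable inputs

A *partial isomorphism* between two symmetric matrices is a partial injection of their indices that preserves entries.

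**Definition 3.2.** A *$k$-system* is a nonempty set $R$ of partial isomorphisms, each defined on at most $k$ points, such that:

1. $R$ is closed under restriction.
2. If $\pi\in R$ has fewer than $k$ points, some bijection $g$ between the index sets extends $\pi$ and satisfies $\pi\cup\{w\mapsto g(w)\}\in R$ for every $w$.

We write $(\Sigma,\bar u)\equiv_k(\Sigma',\bar u')$ if $\bar u\mapsto\bar u'$ belongs to a $k$-system. Systems can be inverted and composed, so this is an equivalence relation. Its classes are *types*. A set, relation or matrix computed from $\Sigma$ is *invariant* if its value at a tuple depends only on the tuple's type.

**Lemma 3.3** (Cai et al., 1992; Hella, 1996; see Grohe, 2021). *The output of every order-$k$ aggregator is invariant. Conversely, for each $N$, every invariant function of pairs is the output of some order-$k$ aggregator.*

The first statement follows by induction on layers: drop entry $a$ and use $g$ to match the two multisets $M_a$. The converse is the standard equivalence between tuple refinement and the bijective pebble game.

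**Lemma 3.4.**

*(a) For $k\ge3$, invariant matrices are closed under transposition, entrywise maps, products and inversion.*

*(b) Remove the node and time embeddings from the SEA aggregator. Give it the exact correlation or inverse covariance, and the exact estimates on all subsets of size $s\ge2$. Its output is then that of an aggregator of order $s+2$.*

### 3.3 Hiding a separating set

Let $Z$ be a set whose pairs carry weights $\omega(z,z')\in\{1,\dots,K\}$. Write $\omega(S)$ for the total weight of the pairs in $S\subseteq Z$. Given integers $t$ and $\tau$, a **witness** is a set $S$ with $|S|=t$ and $\omega(S)=\tau$.

Two weighted sets $Z,Z'$ form a **$k$-pair** if their weight matrices admit a $k$-system, $Z$ has exactly one witness $S^*$, and $Z'$ has none.

Add a set $X$ of at least two variables. Put $N_0=|Z|+|X|$ and $\varepsilon=1/(100K^2N_0^3)$. Define $\Sigma$ to have unit diagonal and off-diagonal entries

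$$\Sigma_{zz'}=\varepsilon\,\omega(z,z'),\qquad \Sigma_{xz}=\varepsilon,\qquad \Sigma_{xx'}=\varepsilon^2f^*,\tag{1}$$

where $z,z'\in Z$, $x,x'\in X$, and

$$f(S)=\mathbf 1^\top\Sigma[S]^{-1}\mathbf 1\quad(S\subseteq Z),\qquad f^*=f(S^*).$$

Define $\Sigma'$ from $Z'$ in the same way, using the same number $f^*$. Let $G$ order the variables as $S^*$, then $X$, then $Z\setminus S^*$, and contain every forward edge except those within $X$.

**Lemma 3.5.** *For any $k$-pair, $\Sigma$ is faithful to $G$ and $\Sigma'$ is faithful to a complete DAG. Every nonzero partial correlation has magnitude at least $\varepsilon^3/2$. Moreover, $(\Sigma,x,x')\equiv_k(\Sigma',x,x')$ for all $x,x'\in X$.*

## 4 Results

All proofs are in Appendix A. Throughout, $C=10^{10}$, which we have not optimized.

1. Section 4.1 shows that adjacencies can be hidden.
2. Section 4.2 shows that directions can be hidden, at a degree independent of $N$.
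3. Section 4.3 gives the upper bound.
4. Section 4.4 considers perturbed parameters and partial labels.

### 4.1 A sparse graph can look complete

**Theorem 4.1.** *Let $k\ge2$ and $N\ge Ck$. There are two correlation matrices on $N$ variables, and a set $X$ of at least $N-Ck+2$ variables, with the following properties.*

1. *The first is faithful to a DAG with at most $CkN$ edges, none within $X$. The second is faithful to a complete DAG.*
2. *All nonzero partial correlations have magnitude $\Omega(N^{-9})$.*
3. *Every order-$k$ aggregator gives the same output for both matrices on every pair in $X$.*

If $k=o(N)$, the aggregator thus misjudges a fraction $1/2-o(1)$ of all pairs in one of the two models. Yet an algorithm that may label the variables tells them apart in polynomial time, from polynomially many samples (Remark A.3).

### 4.2 Identifiable directions can be hidden

Following the orientation accuracy of Wu et al., an edge $i\to j$ is *oriented correctly* if $(i,j)$ scores strictly higher than $(j,i)$.

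**Theorem 4.2.** *Let $k\ge2$ and $N\ge3Ck$. There is a correlation matrix faithful to a DAG on $N$ nodes, of maximum degree at most $Ck$, with the following properties.*

1. *The DAG consists of a directed path with at least $N-2Ck$ edges and at most $(Ck)^2$ further edges.*
2. *Every path edge is directed in the CPDAG.*
3. *Every order-$k$ aggregator orients at most half of the path edges correctly.*

For fixed $k$ and growing $N$, the CPDAG has orientation accuracy $1-o(1)$, while these aggregators reach at most $1/2+o(1)$. In particular, $k^*(d)>d/C$.

### 4.3 Global statistics halve the order

**Theorem 4.3.** *For all $d\ge3$ and $N$, some aggregator of order $\lceil d/2\rceil+2$ outputs the CPDAG of every covariance matrix that is faithful to a DAG of maximum degree at most $d$.*

The saving requires the numerical entries of $\Sigma$. Take a complete DAG on $d+1$ nodes and delete the edge between its last two nodes. The only independence involves all $d+1$ variables, so exact estimates on smaller subsets cannot detect the deletion.

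### 4.4 The lower bounds survive perturbation and partial labelling

**Corollary 4.4.**

*(a) Suppose an order-$k$ aggregator outputs probabilities with $P(i,j)+P(j,i)\le1$, and is continuous on the matrices faithful to the DAG of Theorem 4.2. For every $\eta>0$, there is a nonempty open set of faithful edge weights and noise variances on which the true path directions receive mean probability below $1/2+\eta$.*

*(b) Suppose an order-$k$ aggregator also receives distinct labels on $q$ uniformly random variables. The error bounds above then hold in expectation, on the models built for order $k+q$.*

## 5 Discussion

For label-free aggregators, the linear dependence on degree in the guarantee of Wu et al. cannot be removed, even when the global statistic is exact and sufficient. Their random node embeddings therefore matter for more than bookkeeping: a guarantee at order $o(d)$ must exploit some form of symmetry breaking.

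The results have several limitations. They concern population inputs and worst-case models, so they do not predict benchmark accuracy. The lower bounds do not apply to the released SEA model, which labels every variable and samples its subsets. No such bound is possible with full labels and unlimited capacity, since the network could then simulate PC on $\Sigma$. Theorem 4.3 concerns capacity and gives no bound on width or training cost.

Two questions remain open: the best constant in $k^*(d)$, and whether training finds weights that use the labels on instances like ours.

## A Proofs

### A.1 Toy example: Two Latin squares

An *intercalate* is a $2\times2$ Latin subsquare. The addition table of $\mathbb Z_7$ has none, because one would require $2(j-j')=0$ for distinct columns $j,j'$. The square below has exactly one, in its lower right corner. Squares with this property go back to Sade (see Mendelsohn and Wanless, 2016).

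$$\begin{matrix}0&2&5&6&1&3&4\\2&1&3&5&6&4&0\\6&3&2&4&5&0&1\\5&6&4&3&0&1&2\\1&5&6&0&4&2&3\\3&4&0&1&2&5&6\\4&0&1&2&3&6&5\end{matrix}$$

To check this, note that intercalates are the 2-cycles of the permutations between rows. The square is preserved by cycling the first five rows, columns and symbols together. So it suffices to inspect the row pairs $(1,2),(1,3),(1,6),(1,7),(6,7)$. Their cycle types are $7,\ 7,\ 3{+}4,\ 7$ and $5{+}2$.

Let $Z$ be the cells of this square and $Z'$ the cells of the addition table. Give two cells weight 2, 8 or 50 if they share a row, column or symbol, respectively, and weight 1 otherwise. Four cells with $n_r,n_c,n_s$ pairs of these kinds have total weight $6+n_r+7n_c+49n_s$. This equals 120 exactly when $n_r=n_c=n_s=2$, that is, for an intercalate. Take $t=4$ and $\tau=120$.

Call rows, columns and symbol classes *lines*. In either square, each line has seven cells, and lines of different kinds meet once. Hence the number of cells with prescribed weights to at most two given cells depends only on the weight between the given cells. The partial isomorphisms on at most three points therefore form a 3-system, and $(Z,Z')$ is a 3-pair.

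Lemma 3.5 with $|X|=2$ now gives two faithful models on 51 variables. Every order-3 aggregator misjudges the pair $X$ in one of them. By Lemma 3.4(a), this includes any combination of matrix algebra and label-free axial attention on pairs.

### A.2 Invariance and faithfulness

*Proof of Lemma 3.4.* (a) Transposition and entrywise maps are immediate. For a product, the bijection extending $(u,v)\mapsto(u',v')$ matches the terms of $\sum_wF_{uw}H_{wv}$.

Let $F,F'$ be the values of an invertible invariant matrix on two inputs. By Cayley–Hamilton applied to $\operatorname{diag}(F,F')$, one polynomial $p$ satisfies both $F^{-1}=p(F)$ and $F'^{-1}=p(F')$. Powers are invariant, so the inverses agree on pairs of equal type.

(b) The tokens are indexed by $(S,i,j)$ or $(i,j)$. We show by induction that tokens related by a map in an $(s+2)$-system have equal features. Initially this follows from (a).

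Each operation reads the token itself and the multiset of tokens that share its subset, its pair, or one endpoint. Restrict the map to the shared variables and extend it one variable at a time. This matches the ordered completions on the two sides, preserving membership of $i$ and $j$ in the subset. Each subset is counted $s!$ times on both sides, so the multisets agree. The output head also reads $(j,i)$, which has the same variables. Lemma 3.3 completes the proof. ∎

*Proof of Lemma 3.5.* The following estimates apply to both matrices.

**Step 1: The function $f$ detects witnesses.** Write $\Sigma[S]=I+E$ for $S\subseteq Z$. Then $\|E\|\le KN_0\varepsilon\le1/100$, so $\|(I+E)^{-1}\|\le2$. The identity $(I+E)^{-1}=I-E+E(I+E)^{-1}E$ gives

$$f(S)=|S|-2\varepsilon\,\omega(S)+r(S),\qquad 0\le r(S)\le2\varepsilon^2K^2N_0^3=\varepsilon/50.\tag{2}$$

In particular,

$$\big|f(S)-|S|\big|\le1/100.\tag{3}$$

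If $S$ is not a witness, then $|f(S)-f^*|\ge\varepsilon$. This follows from (3) when $|S|\ne t$, and from (2) when $|S|=t$.

**Step 2: Pairs that meet $Z$.** All off-diagonal entries of (1) lie in $(0,K\varepsilon]$. Thus $\Sigma$ is positive definite, and $\|\Sigma[W]^{-1}\|\le2$ for every $W$. If $u,v\notin W$ are not both in $X$, then

$$\operatorname{cov}(u,v\mid W)\ge\varepsilon-2N_0K^2\varepsilon^2\ge\varepsilon/2.\tag{4}$$

**Step 3: Pairs within $X$.** Given $S\subseteq Z$, the covariance of $X$ is $aI+\delta\mathbf 1\mathbf 1^\top$, where

$$a=1-\varepsilon^2f^*,\qquad\delta=\varepsilon^2\big(f^*-f(S)\big).$$

Conditioning on $j$ further members of $X$ changes the off-diagonal entry to $a\delta/(a+j\delta)$. This vanishes exactly when $S$ is a witness. Otherwise its magnitude is at least $\varepsilon^3/2$, since $|j\delta|<a$. Conditional variances are at most 1, so the lower bounds also hold for partial correlations.

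**Step 4: Comparison with the graphs.** The matrix $\Sigma'$ has no conditional independences. Those of $\Sigma$ are $x\perp x'\mid W$ with $W\cap Z=S^*$.

The nonadjacent pairs of $G$ are the pairs within $X$. A set separating such a pair must contain the common parents $S^*$ and avoid the common children $Z\setminus S^*$. Conversely, any such set separates the pair. A path leaving $x$ through a parent is blocked there, and a path leaving through a child has a collider whose descendants all lie in $Z\setminus S^*$. Both matrices are therefore faithful as claimed.

Finally, extend the maps of the $k$-system, and its bijections, by the identity on $X$. By (1), the resulting maps on at most $k$ points form a $k$-system between $\Sigma$ and $\Sigma'$. ∎

### A.3 Pairs of linear size

For a matrix $A$ over $\mathbb F_2$ and a set $Y$ of its rows, let $A_Y$ be their sum.

**Lemma A.1.** *For every $k\ge1$, there is a matrix $A$ over $\mathbb F_2$ with $t=4\cdot10^8k$ rows, fewer than $t$ columns, and at most five ones per row, such that:*

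1. *$Ax=0$ only for $x=0$.*
2. *$A_Y\ne0$ whenever $1\le|Y|\le20k$.*
3. *$A_Y$ has more than $5k$ ones whenever $10k<|Y|\le20k$.*

*Proof.* Take $n=10^7k$ columns, so that $t=40n$. Let each row be the sum of five uniformly random unit vectors, all drawn independently.

A set of $y$ rows involves $5y$ draws. Given the earlier draws, each repeats one of them with probability at most $5y/n$. With fewer than $2y$ repeats, more than $y$ columns are drawn exactly once. So the probability that some $y$ rows sum to a vector with at most $y$ ones is at most

$$\Big(\frac{40en}{y}\Big)^y2^{5y}\Big(\frac{5y}{n}\Big)^{2y}=\Big(\frac{32000\,e\,y}{n}\Big)^y\le5^{-y}\qquad(y\le20k).$$

These bounds sum to at most $1/4$.

A vector with $w$ ones is orthogonal to a random row with probability

$$\tfrac12\big(1+(1-2w/n)^5\big)\le1-w/(2n).$$

Hence $\mathbb E|\ker A|\le(1+e^{-20})^n\le2^k$. By Markov's inequality, $\dim\ker A\le k$ with probability at least $1/2$.

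Fix a matrix for which both good events hold. Delete at most $k$ columns to leave a column basis, which gives property 1. The dependencies among rows are unchanged, which gives property 2. Each row sum loses at most $k$ ones, which gives property 3. ∎

**Lemma A.2.** *For every $k\ge2$, there is a $k$-pair with $|Z|+3\le Ck$, $K=3$ and $\tau=3\binom t2$.*

*Proof.* **Step 1: The weighted sets.** Take $A$ from Lemma A.1, and choose $b$ outside its column space. For $c\in\{0,b\}$, let $Z_c$ consist of the pairs $(e,\alpha)$, where $e$ is a row and $\alpha$ is an assignment to its support with sum $c_e$. Then $|Z_0|=|Z_b|\le16t$.

Two elements of the same row have weight 2. Elements of different rows have weight 3 if their assignments agree on all shared columns, and weight 1 otherwise.

A witness chooses one element from each row, consistently. Every column occurs in some row, so witnesses correspond bijectively to solutions of $Ax=c$. Thus $Z_0$ has one witness and $Z_b$ has none.

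**Step 2: Local solutions extend.** For a set $U$ of at most $5k$ columns, define

$$\mathcal L(U)=\{Y:|Y|\le10k,\ \operatorname{supp}A_Y\subseteq U\}.$$

By property 3, this family is closed under symmetric difference. Call $\sigma\in\mathbb F_2^U$ *admissible* if $\langle A_Y,\sigma\rangle=\sum_{e\in Y}b_e$ for every $Y\in\mathcal L(U)$. The empty assignment is admissible by property 2. Restrictions of admissible assignments are admissible.

Every admissible $\sigma$ on $U$ extends admissibly to any $U'\supseteq U$ with $|U'|\le5k$. Indeed, substitute $\sigma$ into the equations indexed by $\mathcal L(U')$. These equations are closed under addition, so they are inconsistent only if one of them reads $0=1$. That equation would belong to $\mathcal L(U)$, contradicting admissibility.

**Step 3: The system.** For $D\subseteq Z_0$ with $|D|\le k$, let $U(D)$ be the union of the supports of its rows. Let $R$ contain all maps

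$$D\to Z_b,\qquad(e,\alpha)\mapsto\big(e,\alpha+\sigma|_{\operatorname{supp}e}\big),$$

with $\sigma$ admissible on $U(D)$. The image lies in $Z_b$ because $\{e\}\in\mathcal L(U(D))$. A common shift preserves weights, and $R$ is closed under restriction.

If $|D|<k$, choose for each row $e$ an admissible extension $\sigma_e$ of $\sigma$ to $U(D)\cup\operatorname{supp}e$. Shifting the elements of each row $e$ by $\sigma_e$ gives the bijection required by Definition 3.2. ∎

*Proof of Theorem 4.1.* Apply Lemma 3.5 to the pair from Lemma A.2, with $|X|=N-|Z|$. Every edge of $G$ meets $Z$, and $\varepsilon=1/(900N^3)$. ∎

**Remark A.3.** Estimating $\Sigma$ entrywise to within $\varepsilon/3$ reveals the weights, and hence the rows. Introduce an unknown $y_z\in\mathbb F_2$ for each element. Require the unknowns to sum to 1 on each row. For any two rows, require them to sum to 0 on each component of the weight-3 graph between those rows.

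The indicator of a witness solves this system. Conversely, given a solution, the assignments $\sum_\alpha y_{(e,\alpha)}\alpha$ satisfy their rows. They also agree on shared columns, since a shared column is constant on each component. Gaussian elimination therefore distinguishes the two models.

### A.4 Hiding orientations

*Proof of Theorem 4.2.*

**Step 1: The model.** Take the pair from Lemma A.2. Add to each weighted set a *port*, with weight 1 to every other element. This creates no witness. Apply (1) with $X=\{x,x'\}$ to obtain a left block from $Z_0$ and a right block from $Z_b$. Each has $N_0\le Ck$ variables.

Let $w_0,\dots,w_L$ be a Gaussian Markov chain with unit variances and consecutive correlations $1/2$, where $L=N-2N_0+1$. Identify $w_0$ and $w_L$ with the left and right ports. Draw the rest of each block conditionally on its port, independently of everything else.

The DAG has three parts:

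- the graph $G$ on the left, with its port last;
- the path $w_0\to\dots\to w_L$;
- a complete DAG on the right, with its port first.

The degree and edge counts follow. The v-structure $x\to w_0\leftarrow x'$ forces every path direction, by repeated use of Meek's first rule.

**Step 2: Faithfulness within a block.** Let $u,v$ lie in a block with port $o$, and let $S$ be the part of a conditioning set $W$ inside that block. If $o\in W$, the rest of $W$ is irrelevant, and Lemma 3.5 shows that $u,v$ are dependent.

Suppose $o\notin W$. Regress $u$ and $v$ on $S\cup\{o\}$. The residuals are independent of $W\cup\{o\}$, so

$$\operatorname{cov}(u,v\mid W)=(1-\lambda)\operatorname{cov}(u,v\mid S)+\lambda\operatorname{cov}(u,v\mid S\cup\{o\}),\tag{5}$$

where $1-\lambda=\operatorname{var}(o\mid W)/\nu$ and $\nu=\operatorname{var}(o\mid S)\le1$.

Everything outside the block depends on $o$ only through its path neighbor. Conditioning on that neighbor reduces $\nu$ to $\nu/(1+\nu/3)$, so $0\le\lambda\le1/4$. Every outside variable $y$ has $\operatorname{cov}(o,y\mid S)=\nu\Sigma_{oy}\ne0$. Thus $\lambda=0$ exactly when $W=S$.

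If $\{u,v\}\ne X$, then (5) is positive by (4). This includes the case where $u$ or $v$ is the port, when the second term is zero. If $\{u,v\}=X$, then (5) equals

$$\varepsilon^2\big[(1-\lambda)(f^*-f(S))+\lambda(f^*-f(S\cup\{o\}))\big].$$

There are two cases.

1. If $|S|<t$, then by (3) the bracket is at least $0.98\cdot\frac34-0.02\cdot\frac14>0$.
2. If $|S|\ge t$, the second difference is negative by (3). Since $\tau$ is the largest possible weight of a $t$-set, (2) and (3) show that the first difference is nonpositive, and zero only for a witness.

So the only independence within a block is $x\perp x'\mid S^*$ on the left. This matches the DAG, since every other variable is a common child of $x,x'$ or a descendant of one.

**Step 3: Faithfulness for the remaining pairs.** Suppose $u,v$ do not share a block. If $W$ contains a path node strictly between them, they are both independent and d-separated.

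Otherwise, the directed path through the intervening path nodes d-connects them. Given $W$, the variables on this path still form a Markov chain. The conditional correlation of $u,v$ is therefore the product of the consecutive ones. Those within a block are nonzero by Step 2. Each edge $w_jw_{j+1}$ is a bridge, so the conditional density of its endpoints retains the nonzero cross term in $w_jw_{j+1}$. These correlations are nonzero too, and the model is faithful.

**Step 4: Reflection.** All non-port variables of a block have covariance $\varepsilon$ with their port. They therefore have equal covariances with any given variable outside the block.

Combine a map of the $k$-system from left to right, the inverse of another from right to left, and a restriction of $w_j\mapsto w_{L-j}$. The result is a partial isomorphism of the whole matrix. Such maps on at most $k$ points form a $k$-system, because the three extension bijections combine in the same way. Hence

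$$(\Sigma,w_j,w_{j+1})\equiv_k(\Sigma,w_{L-j},w_{L-j-1}).\tag{6}$$

By Lemma 3.3, whenever a path edge is oriented correctly, its mirror image is oriented incorrectly. ∎

*Proof of Corollary 4.4.* (a) By (6), the true directions of an edge and its mirror image receive total probability at most 1. The mean is thus at most $1/2$ at the constructed parameters. Faithful parameters form an open set, so continuity gives the claim.

(b) Start from two equivalent pairs in a $(k+q)$-system and extend $q$ times. This matches the choices of labelled variables bijectively. For each matched choice, keep the labelled variables in the domain throughout the induction of Lemma 3.3. The outputs then agree, so the two pairs have the same output distribution. ∎

### A.5 The upper bound

Fix $k=\lceil d/2\rceil+2\ge4$. In this section, invariance refers to the matrices allowed in Theorem 4.3.

**Lemma A.4.** *Suppose the relation $u\in B(v)$ is invariant and irreflexive. If $(\Sigma,v)\equiv_k(\Sigma',v')$ and $|B(v)|\le d$, some entry-preserving bijection from $B(v)\cup\{v\}$ to $B(v')\cup\{v'\}$ sends $v$ to $v'$.*

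*Proof.* Assume $B(v)\ne\emptyset$. We maintain equivalent tuples $\bar a,\bar a'$ of length at most $k-2$, starting from $(v),(v')$. Partition $B(v)$ into classes according to the type of $(\bar a,w)$. Consider the condition:

$(*)$ For every $x\in B(v)$ and every class $Q$, the entry $\Sigma_{xy}$ is constant over $y\in Q\setminus\{x\}$.

Suppose $(*)$ fails at $x$, with $y_1,y_2\in Q\setminus\{x\}$. Extend $(\bar a,y_1)\mapsto(\bar a,y_2)$ by $x\mapsto\tilde x$. Then $\tilde x$ is in the class of $x$, and $\Sigma_{\tilde xy_2}=\Sigma_{xy_1}\ne\Sigma_{xy_2}$. So $x$ is not alone in its class.

Append $x$ to $\bar a$, and a matching variable to $\bar a'$. This separates $x$ from its class and splits $Q\setminus\{x\}$, creating at least two more classes. After $j$ such steps, $1+2j\le d$. The tuples therefore have length $1+j\le\lceil d/2\rceil=k-2$, and eventually $(*)$ holds.

Let $g$ now be the bijection extending $\bar a\mapsto\bar a'$. It maps $B(v)$ onto $B(v')$, and it preserves diagonal entries and entries involving $v$. For distinct $x,y\in B(v)$, extend $(\bar a,x)\mapsto(\bar a',g(x))$ so that some $\tilde y$ maps to $g(y)$. Then $\tilde y\ne x$, and $\tilde y$ is in the class of $y$. By $(*)$,

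$$\Sigma'_{g(x)g(y)}=\Sigma_{x\tilde y}=\Sigma_{xy}.\qquad∎$$

Suppose $\Sigma[U]$ is faithful to a DAG $G_U$. The set

$$B_U(v)=\{u\in U\setminus\{v\}:(\Sigma[U]^{-1})_{uv}\ne0\}$$

consists of the parents, children and co-parents of $v$. Call $v$ *terminal* if it is a sink in some DAG equivalent to $G_U$. The next lemma is a version of the removability test of Mokhtarian et al. (2021).

**Lemma A.5.** *A node $v$ is terminal if and only if no pairwise conditional independence within $B_U(v)\cup\{v\}$ involves $v$, either in the pair or in the conditioning set.*

*Proof.* If $v$ is a sink, then $B_U(v)$ is its parent set. Each parent is adjacent to $v$, and conditioning on $v$ connects any two parents.

Conversely, suppose the condition holds and $v$ has a child. Let $c$ be its first child in a topological order. Any other parent $u$ of $c$ is a nondescendant of $v$. It must be a parent of $v$, since otherwise $u\perp v\mid\operatorname{pa}(v)$. Any parent $u$ of $v$ must be a parent of $c$, since otherwise $u\perp c\mid\operatorname{pa}(c)$. Both independences would violate the condition.

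Thus $\operatorname{pa}(c)=\operatorname{pa}(v)\cup\{v\}$. Reversing such an edge gives an equivalent DAG (Chickering, 1995), in which $v$ has one fewer child. Repeat until $v$ is a sink. ∎

*Proof of Theorem 4.3.* Start with $U=V$. In each round, remove all terminal nodes of $U$.

**Step 1: The rounds are well defined.** Deleting one terminal node leaves a matrix faithful to a DAG with the induced skeleton and v-structures. The other sets $B_U(v)$ can only shrink. By Lemma A.5, the other terminal nodes stay terminal, so they can be deleted in turn. Every nonempty DAG has a sink, so all nodes are eventually removed.

**Step 2: The rounds are invariant.** Suppose $U$ is invariant, and let $D$ be its diagonal indicator matrix. Lemma 3.4(a), applied to $D\Sigma D+I-D$, shows that $B_U$ is invariant. A terminal node has $|B_U(v)|\le d$. Lemmas A.4 and A.5 then show that every node of the same type is terminal. By induction, the round in which a node is removed is invariant.

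**Step 3: The CPDAG is invariant.** When $v$ is removed, its skeleton neighbors in $U$ are exactly $B_U(v)$. Hence the skeleton is invariant.

An unshielded triple $a-v-u$ is a v-structure exactly when $v$ is removed strictly before both $a$ and $u$. Indeed, a terminal middle node is a collider, and neither parent of a v-structure is terminal while all three nodes remain. So the v-structures are invariant.

Each orientation rule involves at most $4\le k$ nodes, so applying the rules in parallel preserves invariance. The CPDAG is therefore invariant, and Lemma 3.3 supplies the aggregator. ∎
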